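# Learnable Weights for Pairwise Comparisons: Settling the Trace Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Balakrishnan, Bradley, Parekh, Ramchandran and Wainwright (2016) conjectured that the minimax squared error for learning scores from pairwise comparisons is proportional to $\tau=\operatorname{tr}L^\dagger$, where $L$ is the Laplacian of the comparison graph. We prove the conjecture for every link function in their model whenever the algebraic connectivity $\lambda$ is at least a constant. This includes their sample-size regime, and no logarithmic factor is lost. The proof treats the data as an allocation problem with one weight per item.

We also determine how the conjecture fails beyond this range. The risk is $O(\tau+\tau/\lambda)$ on every graph. In the worst case the second term is necessary for every estimator: up to a constant factor in the Thurstone model, and up to a factor $\lambda^{o(1)}$ in the Bradley–Terry–Luce model. With $n$ items, the conjectured formula can underestimate the risk by a factor of order $\sqrt n$, and never by more.

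## 1 Introduction

Preferences are often collected by asking which of two items is better. The accuracy of the scores learned from the answers depends on which pairs were compared. If each answer were a score difference plus Gaussian noise, least squares would describe this dependence exactly. A comparison returns only one bit, through a nonlinear link, and it has been unclear whether the same description survives.

**Estimation from Pairwise Comparisons:** There are $n$ items with unknown bounded scores $\theta\in\mathbb R^n$. A connected multigraph $G$ has one edge for each of $m$ independent comparisons. Item $u$ beats item $v$ with probability $F(\theta_u-\theta_v)$, where the link $F$ is known. The logistic link gives the Bradley–Terry–Luce (BTL) model, and the Gaussian distribution function gives the Thurstone model. Write $\mathcal M(G)$ for the minimax value of $\mathbb E\|\hat\theta-\theta\|_2^2$.

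**The Trace Conjecture:** Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of the unnormalized Laplacian $L$ of $G$. Put
$$\lambda=\lambda_2,\qquad \tau=\operatorname{tr}L^\dagger=\sum_{i\ge2}\frac1{\lambda_i}.$$
For strongly log-concave links, Shah et al. [14] proved $\mathcal M(G)=O(n/\lambda)$. This bound can exceed $\tau$ by a factor of order $n$. They proved a lower bound under a sample-size condition that reads $\tau=O(1)$ in our normalization. After their Theorem 3 they conjectured that the true rate is $\tau$.

### 1.1 Overview of Results for Learnability and Worst-Case Graphs

Our allocation viewpoint comes from the work of Lavastida, Moseley, Ravi and Xu [11] on online allocation. They describe an allocation by one weight per node and learn the weights by solving a single pooled instance. They measure error through changes in the instance. To certify their weights, they cut the nodes at weight levels separated by a multiplicative gap. These ideas have analogues for comparisons.

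**Node Weights:** Each comparison is a unit of supply to be split between its two items. The capacity of an item is its number of wins. The estimator is the set of node weights that fills every capacity exactly.

**Instance Robustness:** A linearized estimate, which has risk $O(\tau)$, solves a nearby allocation instance exactly. A gap argument shows that the expected squared distance between the two instances is also $O(\tau)$.

**Theorem 1 (Learnability, Informal).** *For every link in the model of [14]:*

1. *(Trace Conjecture) If $\lambda=\Omega(1)$, and in particular if $\tau=O(1)$, then $\mathcal M(G)=\Theta(\tau)$. A convex program attains this rate. (Theorem 4)*
2. *(All Graphs) The same estimator has risk $O(\tau+\tau/\lambda)$ on every connected graph. (Theorem 4)*

Since the scores are bounded, it is clear that $\tau$ can overestimate the risk on a poorly connected graph. Our second result is that it can also underestimate the risk by a polynomial factor.

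**Theorem 2 (Worst-Case Graphs, Informal).** *In the Thurstone model:*

1. *(Tightness) For $\lambda\le1$, the largest possible minimax risk is $\Theta(\tau/\lambda)$. (Theorem 6)*
2. *(Largest Error of the Formula) The ratio $\mathcal M(G)/\tau$ is always $O(\sqrt n)$, and this order is attained. (Theorem 7)*
3. *(No Stable Spectral Formula) Two graphs whose Laplacians agree within a factor of $3$ can have risks $\Omega(n)$ and $O(\sqrt n)$. (Theorem 7)*

*In the BTL model the same statements hold up to subpolynomial factors.*

Thus the constant in the condition $\lambda=\Omega(1)$ cannot be replaced by any quantity tending to zero. We leave the exact subpolynomial factor for BTL open.

### 1.2 Related Work

**Euclidean Error:** Hajek, Oh and Xu [6] gave spectral upper bounds and a Cramér–Rao lower bound for the Plackett–Luce model. Hendrickx, Olshevsky and Saligrama [8, 9] identified effective resistance as the governing quantity for BTL when each edge is compared sufficiently many times. This is the closest earlier progress on the conjecture that we know of. Their estimators invert the empirical frequency on each edge. Ours needs no repeated pairs and covers general links.

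**Entrywise Error:** For BTL, Gao, Shen and Zhang [4] linearized the maximum likelihood estimator on random graphs. Chen [3] and Yang et al. [15] treated more general graphs through resistances and a quadratic remainder. Recent entrywise guarantees on general graphs are due to Han, Luo and Xu [7] and to Yang and Ma [16]. In particular, [7] bounds a remainder sum by $O(\log n/\lambda)$. We use the same standard linearization. What we add is a bound on the whole remainder in terms of $\tau$, with no logarithm.

**Other Related Work:** Proportional allocation and its analysis by weight levels go back to Agrawal, Zadimoghaddam and Mirrokni [1]. Matching win counts is the classical likelihood equation for BTL and the method of moments for other links. The lower bound in Theorem 4 is a routine use of the van Trees inequality [5].

Our worst-case graphs exploit the incidental parameter phenomenon of Neyman and Scott [13]. The two-edge construction in Appendix C.1 adapts the argument of Chamberlain [2] for non-identification in binary panel data. That argument does not apply to the logistic link. For this case we give a new construction, in the tradition of moment-matching lower bounds [12].

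## 2 The Comparison Model

Orient each edge $e=(u,v)$ arbitrarily and let $b_e=\mathbf 1_u-\mathbf 1_v$, so that $L=\sum_e b_eb_e^\top$. We observe independent variables $Y_e\in\{0,1\}$ with means $F(b_e^\top\theta)$. For a known $B>0$, let
$$\Theta_B=\{\theta:\|\theta\|_\infty\le B,\ \theta\perp\mathbf 1\},\qquad \mathcal M(G)=\inf_{\hat\theta}\sup_{\theta\in\Theta_B}\mathbb E\|\hat\theta-\theta\|_2^2 .$$
The effective resistance between $u$ and $v$ is $R_{uv}=(\mathbf 1_u-\mathbf 1_v)^\top L^\dagger(\mathbf 1_u-\mathbf 1_v)$. For an edge we write $R_e$. Let $\|x\|_L^2=x^\top Lx$.

Throughout, $F(-x)=1-F(x)$, and on $[-2B,2B]$ we assume
$$0<F<1,\qquad 0<a\le F'\le A,\qquad F'\text{ is }K\text{-Lipschitz}.\tag{1}$$
The constants $c,C$, and those hidden in asymptotic notation, depend only on $F$ and $B$.

### 2.1 Putting the Results in Context

**Relationship to the Model of Shah et al.:** Their links are increasing and symmetric, and satisfy $(-\log F)''\ge\gamma>0$ on $[-2B,2B]$. We absorb their noise scale into $F$. Evaluating this condition at $x$ and at $-x$ gives
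$$\frac{F'^2}{F}-F''\ge\gamma F,\qquad \frac{F'^2}{1-F}+F''\ge\gamma(1-F).$$
These inequalities bound $F''$ on both sides, and their sum gives $F'^2\ge\gamma F(1-F)$. Hence all their links satisfy (1). Their Laplacian is $L/m$, so their conjectured rate is exactly our $\tau$. Since $\tau\ge1/\lambda$, their sample-size condition implies $\lambda=\Omega(1)$.

| Work | Links | Condition | Euclidean risk |
|---|---|---|---|
| [14] | Strongly log-concave | None | $O(n/\lambda)$ |
| [8, 9] | Logistic | Many comparisons per edge | Resistance rate, for a closely related loss |
| This paper | All satisfying (1) | $\lambda=\Omega(1)$ | $\Theta(\tau)$ |
| This paper | All satisfying (1) | None | $O(\tau+\tau/\lambda)$ |

*Table 1: Comparison with earlier bounds.*

**Paper Organization:** Section 3 defines the weights, Section 4 treats learnability, and Section 5 gives the worst-case bounds. These sections contain statements and overviews. Appendices A–D contain the full proofs.

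## 3 Comparisons and Allocations: Existence and Robustness of Weights

Let $\tilde F$ agree with $F$ on $[-2B,2B]$ and follow its tangent lines outside that interval. Then $a\le\tilde F'\le A$, and $\tilde F'$ is $K$-Lipschitz on all of $\mathbb R$.

An *instance* is a vector $y\in\mathbb R^m$. Edge $e=(u,v)$ credits $y_e$ to $u$ and $1-y_e$ to $v$. The *capacity* of an item is its total credit. Weights $x\in\mathbb R^n$ allocate $\tilde F(x_u-x_v)$ of the edge to $u$ and the rest to $v$. For BTL and $|x_u-x_v|\le 2B$, this is the proportional rule of [1, 11] with multiplicative weights $e^{x_u}$. The weights fill all capacities exactly when
$$\sum_e\big(\tilde F(b_e^\top x)-y_e\big)b_e=0.\tag{2}$$

**Theorem 3.** *For every instance $y$, equation (2) has a unique solution $x(y)\perp\mathbf 1$. It depends only on the capacities of $y$, and it minimizes a strongly convex function. For any two instances,*
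$$\|x(y)-x(y')\|_L\le\|y-y'\|_2/a.$$

Our estimator is $\hat\theta=x(Y)$. The proof of Theorem 3 is in Appendix A.

## 4 Comparisons and Allocations: Learnability of Weights

**Theorem 4.** *For every connected multigraph,*
$$\frac{c\,\tau}{1+1/\lambda}\ \le\ c\sum_{i\ge2}\frac1{1+\lambda_i}\ \le\ \mathcal M(G)\ \le\ \sup_{\theta\in\Theta_B}\mathbb E\|x(Y)-\theta\|_2^2\ \le\ C\tau\Big(1+\frac1\lambda\Big).$$
*In particular, $\mathcal M(G)\asymp\tau$ whenever $\lambda=\Omega(1)$.*

This decides design questions that the bounds of [14] leave open. Since $\sum_i\lambda_i=2m$, the theorem shows that every design has risk $\Omega(n^2/m)$.

- The hypercube with $k\ge1$ comparisons per edge has $\lambda=2k$ and $\tau\asymp n^2/m$. It is therefore optimal up to a constant.
- The square two-dimensional torus with $k\ge n$ comparisons per edge has $\lambda\gtrsim1$ and $\tau\asymp n^2\log n/m$. It loses a factor of order exactly $\log n$.

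**Technical Overview:** Linearizing (2) at $\theta$ gives a vector $\theta+\eta$ with $\mathbb E\|\eta\|_2^2\lesssim\tau$. This vector solves an instance that is perturbed by about $R_e$ on edge $e$. By Theorem 3, the perturbation costs $O(\lambda^{-1}\sum_eR_e^2)$. The main step is the following inequality.

**Lemma 5.** *Every connected multigraph satisfies $\sum_eR_e^2\le\frac{64}{3}\tau$.*

To prove it, we give node $u$ the auxiliary weight $L^\dagger_{uu}$ and place a gap between the levels $s/16$ and $s$. Nodes below the gap account for little of the resistance of an edge with $R_e>s$. Such edges can therefore be charged to the remaining nodes, which together absorb at most one unit per node. Integrating over the position of the gap finishes the proof. This resembles the level-cut argument of [1, 11], with a dimension count serving as the capacity of the cut. See Appendix B.

## 5 Results on Worst-Case Graphs

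If $F$ is affine on $[-2B,2B]$, our estimator is least squares and has risk $O(\tau)$ on every graph. So a counterexample needs nonlinearity.

Let $\varphi=2F-1$ and $I=[-B/2,B/2]$. Call $F$ *exceptional* if, on $I$, either $\varphi(x)=\kappa\tanh(\beta x)$ or $\varphi(x)=\kappa\tan(\beta x)$ for some $\kappa,\beta>0$. Call $F$ *generic* if it is neither exceptional nor affine on $I$.

The logistic link is exceptional, with $\varphi(x)=\tanh(x/2)$. The Gaussian link is generic. Indeed, writing $\varphi=c_1x+c_3x^3+c_5x^5+\cdots$, the ratio $c_1c_5/c_3^2$ is $6/5$ for exceptional links and $9/10$ for the Gaussian link.

**Theorem 6.** *Let $0<\lambda_*\le1$ and $\tau_*\ge2/\lambda_*$. There is a simple graph $G$ with $\lambda\ge\lambda_*$ and $\tau\le\tau_*$ such that*
$$\mathcal M(G)\ \ge\ \begin{cases}c\,\tau_*/\lambda_*&\text{if $F$ is generic},\\[2pt] c\,(\tau_*/\lambda_*)\exp\!\big(-C\sqrt{\log(2/\lambda_*)}\big)&\text{if $F$ is exceptional}.\end{cases}$$

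Every graph has $\tau\ge1/\lambda$, so the condition on $\tau_*$ excludes only a factor of two.

**Theorem 7.** *Every connected multigraph satisfies $\mathcal M(G)\le C\sqrt n\,\tau$. If $F$ is generic or exceptional, then for infinitely many $n$ there are multigraphs $G,G'$ on $n$ items, with equally many edges, such that*
$$\mathcal M(G)\ge cn,\qquad \tau(G)\le C\ell^{3/2}\sqrt n,\qquad \mathcal M(G')\le C\sqrt{\ell n},$$
$$\frac{L_G}{\ell+1}\preceq L_{G'}\preceq(\ell+1)L_G .$$
*Here $\ell=2$ for generic links and $\ell\le\exp(C\sqrt{\log n})$ for exceptional links.*

**Technical Overview:** We attach a large clique to a root through $N$ disjoint paths of length $\ell$. The resistance of this connection is $\ell/N$, which suggests that the common score of the clique is easy to learn. However, the unknown scores inside the paths can hide it.

**Lemma 8.** *Let $F$ be generic or exceptional. There is $\Delta>0$, depending only on $F$ and $B$, with the following property. For every $N\ge1$ there are $\ell\ge2$ and two priors on the scores $(z_0,\dots,z_\ell)\in I^{\ell+1}$ of a path such that:*

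1. *Under prior $h\in\{0,1\}$, the endpoints are the constants $z_0=0$ and $z_\ell=D_h$, with $|D_1-D_0|=\Delta$.*
2. *The resulting laws $P_0,P_1$ of the $\ell$ outcomes satisfy $\mathrm{KL}(P_1\|P_0)\le1/(2N)$.*

*For generic links $\ell=2$. For exceptional links $\ell\le\exp(C\sqrt{\log(2N)})$.*

For generic links we achieve $P_0=P_1$. This is impossible for BTL. There, the probability that all comparisons point forward is $e^{D_h}$ times the probability that all point backward, under any prior. We show that this is the only local obstruction, and we confine it to the highest-order correlation of a block of $j$ edges. Placing these edges at random positions in a longer path then makes that correlation very hard to detect. Appendix C proves the lemma, and Appendix D proves the two theorems.

## A Existence and Instance Robustness of Weights

**Proof of Theorem 3.** Let $\Psi'=\tilde F$ and consider
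$$x\mapsto\sum_e\big(\Psi(b_e^\top x)-y_e\,b_e^\top x\big).$$
Its Hessian lies between $aL$ and $AL$, so it is strongly convex on $\mathbf 1^\perp$. Its gradient is the left side of (2), which lies in $\mathbf 1^\perp$. Hence its unique minimizer on $\mathbf 1^\perp$ is the unique solution of (2) there. The instance enters only through $\sum_ey_eb_e$, which is the capacity vector up to a fixed translation.

Let $x=x(y)$ and $x'=x(y')$. Subtract the two copies of (2) and take the inner product with $x-x'$. This gives
$$\begin{aligned}a\|x-x'\|_L^2&\le\sum_e\big(\tilde F(b_e^\top x)-\tilde F(b_e^\top x')\big)\,b_e^\top(x-x')\\&=\sum_e(y_e-y'_e)\,b_e^\top(x-x')\ \le\ \|y-y'\|_2\,\|x-x'\|_L.\qquad\square\end{aligned}$$

## B Learnability of Weights

### B.1 The Gap Argument

**Proof of Lemma 5.** Let $g_u=(L^\dagger)^{1/2}\mathbf 1_u$ and $\alpha_u=\|g_u\|_2^2$, so that $\sum_u\alpha_u=\tau$. For $e=(u,v)$ let $g_e=g_u-g_v$. Then $\|g_e\|_2^2=R_e$, and $\sum_eg_eg_e^\top$ is the orthogonal projection onto $\mathbf 1^\perp$.

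Fix $s>0$. Let $U_s=\{u:\alpha_u>s/16\}$, and let $\Pi$ be the orthogonal projection onto the span of $\{g_u:u\in U_s\}$. Every node satisfies $\|g_u-\Pi g_u\|_2\le\sqrt s/4$. So every edge satisfies $\|g_e-\Pi g_e\|_2^2\le s/4$.

If $R_e>s$, it follows that $\|\Pi g_e\|_2^2\ge\frac34R_e$. Therefore
$$\frac34\sum_{e:R_e>s}R_e\ \le\ \sum_e\|\Pi g_e\|_2^2\ \le\ \operatorname{rank}\Pi\ \le\ |U_s|.$$
Integrate over $s\in(0,\infty)$. The left side gives $\frac34\sum_eR_e^2$ and the right side gives $16\tau$. $\square$

### B.2 The Upper Bound in Theorem 4

Fix any $\theta\perp\mathbf 1$ with $|b_e^\top\theta|\le2B$ for all $e$. Define
$$\xi_e=Y_e-F(b_e^\top\theta),\qquad H=\sum_eF'(b_e^\top\theta)\,b_eb_e^\top\succeq aL,\qquad \eta=H^\dagger\sum_e\xi_eb_e .$$

**The linear term.** For $v\perp\mathbf 1$ we have $v^\top\eta=\sum_eq_e\xi_e$, where $q_e=v^\top H^\dagger b_e$. These coefficients satisfy
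$$\sum_eq_e^2=v^\top H^\dagger LH^\dagger v\le a^{-1}v^\top H^\dagger v\le a^{-2}v^\top L^\dagger v .$$
The $\xi_e$ are independent, centered and bounded by $1$ in absolute value. Expanding the second and fourth powers gives
$$\mathbb E(v^\top\eta)^2\le a^{-2}\,v^\top L^\dagger v,\qquad \mathbb E(v^\top\eta)^4\le3a^{-4}\,(v^\top L^\dagger v)^2.\tag{3}$$
Summing over an orthonormal basis of $\mathbf 1^\perp$ gives $\mathbb E\|\eta\|_2^2\le\tau/a^2$.

**The nearby instance.** Define two instances by
$$y'_e=F(b_e^\top\theta)+F'(b_e^\top\theta)\,b_e^\top\eta,\qquad y''_e=\tilde F\big(b_e^\top(\theta+\eta)\big).$$
Since $H\eta=\sum_e\xi_eb_e$, the instance $y'$ has the same capacities as $Y$. Thus $x(y')=\hat\theta$. By (2), $x(y'')=\theta+\eta$.

Taylor's theorem gives $|y'_e-y''_e|\le\frac K2(b_e^\top\eta)^2$. We now apply the inequality $\|x\|_2^2\le\|x\|_L^2/\lambda$ on $\mathbf 1^\perp$, then Theorem 3, then (3), and finally Lemma 5:
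$$\mathbb E\|\hat\theta-\theta-\eta\|_2^2\le\frac{K^2}{4a^2\lambda}\sum_e\mathbb E(b_e^\top\eta)^4\le\frac{3K^2}{4a^6\lambda}\sum_eR_e^2\le\frac{16K^2}{a^6}\cdot\frac\tau\lambda .$$
Consequently
$$\mathbb E\|\hat\theta-\theta\|_2^2\le\frac{2\tau}{a^2}+\frac{32K^2}{a^6}\cdot\frac\tau\lambda,$$
which is the upper bound. The same estimates give, for every pair of items,
$$\mathbb E\big((\hat\theta_u-\hat\theta_v)-(\theta_u-\theta_v)\big)^2\le C\,(R_{uv}+\tau/\lambda).\tag{4}$$

### B.3 The Lower Bound in Theorem 4

Draw $z_1,\dots,z_n$ independently from the density $\frac2B\cos^2(\pi x/B)$ on $[-B/2,B/2]$. Its Fisher information is $4\pi^2/B^2$. Let $\theta$ be $z$ with its average subtracted. Then $\theta\in\Theta_B$.

Let $f(z,Y)$ be the joint density, and let $v\perp\mathbf 1$ be a unit eigenvector of $L$ with eigenvalue $\lambda_i$. Put $S=v^\top\nabla_z\log f$. Note that $v^\top\theta=v^\top z$, and that $f$ vanishes on the boundary of the cube. For any estimator $\tilde\theta$, integration by parts therefore gives
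$$\mathbb E\big[v^\top(\tilde\theta-\theta)\,S\big]=1.$$
The scores of the prior and of the likelihood are orthogonal, so
$$\mathbb ES^2=\frac{4\pi^2}{B^2}+\sum_e(b_e^\top v)^2\ \mathbb E\Big[\frac{F'^2}{F(1-F)}(b_e^\top z)\Big]\le C(1+\lambda_i).$$
By Cauchy–Schwarz, $\mathbb E\big(v^\top(\tilde\theta-\theta)\big)^2\ge c/(1+\lambda_i)$. Sum over an orthonormal eigenbasis of $\mathbf 1^\perp$. Finally, $1+\lambda_i\le\lambda_i(1+1/\lambda)$ gives the leftmost inequality of Theorem 4. $\square$

## C Paths That Hide Their Endpoints

This appendix proves Lemma 8. Write $X_i=z_i-z_{i-1}$ for the increments along a path, and record outcomes as signs. Given the scores, the sign vector $\sigma$ has probability $\prod_i\frac12\big(1+\sigma_i\varphi(X_i)\big)$. Under a prior, the law of $\sigma$ is thus determined by the moments $\mathbb E\prod_{i\in S}\varphi(X_i)$, where $S$ ranges over sets of edges.

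### C.1 Generic Links

We claim that for some $D\in(0,B/2]$ the four functions
$$1,\qquad\varphi(x),\qquad\varphi(D-x),\qquad\varphi(x)\varphi(D-x)\tag{5}$$
are linearly independent on $I$.

Suppose not, and let $\psi_D(x)=(\varphi(x)-\varphi(x-D))/D$. Since $\varphi$ is odd, $\varphi(D-x)=D\psi_D(x)-\varphi(x)$. So the functions $1,\ \varphi,\ \psi_D,\ \varphi^2-D\varphi\psi_D$ are dependent for every $D$. Their Gram determinant in $L^2(I)$ is zero. As $D\to0$ we have $\psi_D\to\varphi'$ uniformly, and hence $1,\varphi,\varphi',\varphi^2$ are dependent.

The functions $1,\varphi,\varphi^2$ are independent because $\varphi$ is strictly increasing. Hence $\varphi'=a_0+a_1\varphi+a_2\varphi^2$ on $I$. Parity forces $a_1=0$. Also $\varphi(0)=0$ and $a_0=\varphi'(0)>0$. The unique solution is linear if $a_2=0$, a scaled $\tanh$ if $a_2<0$, and a scaled $\tan$ if $a_2>0$. This contradicts genericity and proves the claim.

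Fix such a $D$. Choose $x_1,\dots,x_4\in I$ so that the matrix $V(D)$, whose columns are the values of (5) at these points, is invertible. Let $\pi_0=(\frac14,\frac14,\frac14,\frac14)^\top$. For $D'\in(0,D)$ close enough to $D$, the vector
$$\pi_1=V(D')^{-1}V(D)\,\pi_0$$
is defined and positive. Its entries sum to one, because the first row of $V$ consists of ones.

Under prior $0$, use the scores $(0,x_i,D)$ with $i\sim\pi_0$. Under prior $1$, use $(0,x_i,D')$ with $i\sim\pi_1$. All four moments agree, so $P_0=P_1$. The lemma holds with $\ell=2$ and $\Delta=D-D'$.

### C.2 Exceptional Links

Write $\varphi(x)=\kappa\tanh(\beta x)$ on $I$. To include the tangent, we allow $\kappa$ and $\beta$ to be both real or both purely imaginary. Fix $\omega\in(0,B/4]$ with $|\beta|\omega\le1/4$. For $|x|\le2\omega$, the number $\cosh(\beta x)$ is then real and positive.

Let $j\ge3$ be odd. A *block with endpoint* $D\in[0,\omega]$ is a path with scores
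$$z_0=0,\qquad z=(z_1,\dots,z_{j-1})\in\{-\omega,0,\omega\}^{j-1},\qquad z_j=D.$$
Its increments lie in $[-2\omega,2\omega]\subseteq I$.

**Claim 9.** *There is a constant $C_0$ such that, for every $0\le D\le\min(\omega,C_0^{-j})$, there are priors on blocks with endpoints $0$ and $D$ whose moments $\mathbb E\prod_{i\in S}\varphi(X_i)$ agree for all $S\subsetneq[j]$.*

**Proof.** For a complex function $\nu$ on $\{-\omega,0,\omega\}^{j-1}$, define
$$\hat\nu(d)=\sum_z\nu(z)\,e^{\beta\sum_id_iz_i},\qquad d\in\{-2,0,2\}^{j-1}.$$
This transform is a tensor power of a fixed $3\times3$ matrix. Up to column scaling, that matrix is a Vandermonde matrix in the distinct numbers $e^{-2\beta\omega},1,e^{2\beta\omega}$. So the transform is invertible, and $\|\nu\|_\infty\le C^j\|\hat\nu\|_\infty$.

For $\sigma\in\{\pm1\}^j$, put $d(\sigma)_i=\sigma_i-\sigma_{i+1}$. Summation by parts gives
$$T_{\nu,D}(\sigma):=\sum_z\nu(z)\,e^{\beta\sum_i\sigma_iX_i}=e^{\beta\sigma_jD}\,\hat\nu(d(\sigma)).\tag{6}$$
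Expanding each factor $e^{\beta\sigma_iX_i}$ gives a second expression:
$$T_{\nu,D}(\sigma)=\sum_{S\subseteq[j]}\kappa^{-|S|}\mu_S(\nu,D)\prod_{i\in S}\sigma_i,\tag{7}$$
where
$$\mu_S(\nu,D)=\sum_z\nu(z)\prod_{i=1}^j\cosh(\beta X_i)\prod_{i\in S}\varphi(X_i).$$

Let $\nu_0\equiv1$ and $Z=\hat\nu_0(0)=3^{j-1}$. We seek $\nu_1$ with
$$T_{\nu_1,D}(\sigma)=T_{\nu_0,0}(\sigma)+Z\tanh(\beta D)\prod_{i=1}^j\sigma_i\qquad\text{for all }\sigma.\tag{8}$$
By (6), this prescribes the value $\hat\nu_1(d(\sigma))$ for each $\sigma$. The map $\sigma\mapsto d(\sigma)$ is injective, except that both constant vectors map to $0$. Because $j$ is odd, the two values prescribed at $0$ are
$$Ze^{-\beta D}(1+\tanh\beta D)\qquad\text{and}\qquad Ze^{\beta D}(1-\tanh\beta D).$$
Both equal $Z/\cosh(\beta D)$, so the prescription is consistent. Set $\hat\nu_1=\hat\nu_0$ at all remaining $d$. This defines $\nu_1$.

Since $\|\hat\nu_0\|_\infty\le C^j$, the prescribed values satisfy $\|\hat\nu_1-\hat\nu_0\|_\infty\le C^jD$, after enlarging $C$. For $C_0$ large enough, it follows that $\|\nu_1-1\|_\infty\le1/2$.

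Comparing coefficients in (7) and (8) gives $\mu_S(\nu_1,D)=\mu_S(\nu_0,0)$ for every $S\ne[j]$. These equations are linear in $\nu_1$, with real coefficients and real right sides. So they also hold for the positive function $\operatorname{Re}\nu_1$.

For $h\in\{0,1\}$, take the prior proportional to $\operatorname{Re}\nu_h(z)\prod_i\cosh(\beta X_i)$, with the corresponding endpoint. The equation for $S=\emptyset$ says that the normalizing constants agree. The other equations say that the required moments agree. $\square$

**Spreading out a block.** Replace edge $i$ of the block by a segment of $2^j$ edges. One edge of the segment, chosen uniformly and independently, carries the increment $X_i$. The others carry increment zero.

Let $\bar\sigma_i$ be the average of the outcome signs in segment $i$. Under prior $h$, the outcomes have density
$$p_h=\mathbb E_h\prod_{i=1}^j\big(1+\varphi(X_i)\,\bar\sigma_i\big)$$
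with respect to uniform signs. By Claim 9, $|p_1-p_0|\le2\prod_i|\bar\sigma_i|$. By (1), $p_0\ge c^j$. Under uniform signs, the $\bar\sigma_i$ are independent with second moment $2^{-j}$. Therefore
$$\mathrm{KL}(p_1\|p_0)\le\mathbb E_{\mathrm{unif}}\frac{(p_1-p_0)^2}{p_0}\le4c^{-j}\,2^{-j^2}.$$

**Joining blocks.** Let $r=\lceil\omega C_0^j\rceil$ and $D=\omega/r$. Concatenate the increments of $r$ independent spread-out blocks. The path ends at $0$ under prior $0$ and at $\omega$ under prior $1$. All its scores lie in $[-\omega,2\omega]\subseteq I$.

The length is $\ell=rj2^j\le C^j$. Divergences add over independent blocks, so the total is at most $C^j2^{-j^2}$. This is at most $1/(2N)$ for some odd $j=O(\sqrt{\log(2N)})$. Lemma 8 follows with $\Delta=\omega$. $\square$

## D Worst-Case Bounds

### D.1 The Construction

Take $\ell$ and priors from Lemma 8 with divergence at most $1/(2N)$, and put $Q=N^2\ell$. A *gadget* consists of a clique on $Q$ items and $N$ internally disjoint paths of length $\ell$. The paths run from a root $o$ to one item $w$ of the clique. For even $t$, let $G$ consist of $t$ gadgets that share only the root. This graph is simple.

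**Lemma 10.** *The graph $G$ satisfies*
$$\tau\le2tN\ell^2,\qquad\lambda\ge\frac1{2N\ell^2},\qquad\mathcal M(G)\ge\frac{\Delta^2\,tQ}{16}.$$

**Proof.** Delete the row and column of $o$ from $L$, and call the result $L_o$. This matrix is block diagonal, with one block per gadget. The diagonal entries of $L_o^{-1}$ are the resistances $R_{uo}$.

An interior path item has $R_{uo}\le\ell$. A clique item has $R_{uo}\le\ell/N+2/Q$. So each block of $L_o^{-1}$ has trace at most
$$N(\ell-1)\ell+Q\ell/N+2\le2N\ell^2 .$$
By Cauchy interlacing [10], $\lambda_{i+1}(L)\ge\lambda_i(L_o)$ for every $i$. The first two bounds follow.

For the risk, give each gadget an independent uniform bit $h$. Draw its paths independently from prior $h$, and give all its clique items the score $D_h$. Subtract the overall average from all scores. The result lies in $\Theta_B$, and score differences are unchanged.

Comparisons inside a clique are fair coins. By Pinsker's inequality, the two laws of a gadget's outcomes have total variation distance at most $1/2$. Let $p$ be the posterior probability that its bit is $1$. Then $\mathbb E\min(p,1-p)\ge1/4$, and so
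$$\mathbb E\operatorname{Var}(D_h\mid Y)=\Delta^2\,\mathbb E[p(1-p)]\ge\Delta^2/8 .$$

The bits remain independent given $Y$. Hence, for $u,v$ in different cliques, every estimate of $\theta_u-\theta_v$ has Bayes squared error at least $\Delta^2/4$. The expected squared errors at $u$ and $v$ then sum to at least $\Delta^2/8$. Partition the clique items into $tQ/2$ such pairs and add. $\square$

### D.2 Proof of Theorem 6

Apply Lemma 8 with $\lceil1/\lambda_*\rceil$ in place of $N$, and let $\ell$ be the resulting length. There is a constant $\lambda_0>0$ such that $2\lambda_*\ell^2\le1$ whenever $\lambda_*\le\lambda_0$. In this case use Lemma 10 with
$$N=\Big\lfloor\frac1{2\lambda_*\ell^2}\Big\rfloor\ge1,\qquad t=2\Big\lfloor\frac{\tau_*\lambda_*}2\Big\rfloor\ge2 .$$
The divergence condition holds because $N\le\lceil1/\lambda_*\rceil$. We obtain $\lambda\ge\lambda_*$, $\tau\le\tau_*$ and
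$$\mathcal M(G)\gtrsim tN^2\ell\gtrsim\frac{\tau_*}{\lambda_*\ell^3}.$$
Substituting the bounds on $\ell$ gives both cases of the theorem.

If $\lambda_0<\lambda_*\le1$, take a star with $\lfloor\tau_*\rfloor\ge2$ leaves. It has $\lambda=1$ and $\tau_*/3\le\tau\le\tau_*$. Theorem 4 gives $\mathcal M(G)\gtrsim\tau_*\gtrsim\tau_*/\lambda_*$. $\square$

### D.3 Proof of Theorem 7

The zero estimator has risk at most $nB^2$. Theorem 4 and the inequality $1/\lambda\le\tau$ give $\mathcal M(G)\lesssim\tau+\tau^2$. Hence
$$\mathcal M(G)/\tau\lesssim\min(n/\tau,\ 1+\tau)\lesssim\sqrt n .$$

For the examples, use Lemmas 8 and 10 with $t=2$ and any $N$. Then $n\asymp N^2\ell$. Consequently $\mathcal M(G)\gtrsim n$ and $\tau(G)\le4N\ell^2\lesssim\ell^{3/2}\sqrt n$.

Form $G'$ by replacing the last edge of every path with a direct edge from $o$ to $w$. Each path and its new edge form a cycle of length $\ell+1$. The graphs $G$ and $G'$ each omit one edge of this cycle. By Cauchy–Schwarz, the squared difference of a vector across one edge is at most $\ell$ times the sum of its squared differences across the others. Summing over the cycles proves both Laplacian inequalities.

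In $G'$, we estimate each difference $\theta_u-\theta_o$ as follows.

- For an interior path item, use $0$. These items contribute $O(N\ell)$ to the risk.
- For $w$, apply our estimator to its $N$ direct comparisons with $o$. By (4), the mean squared error is $O(1/N)$.
- For another clique item $u$, add to this the estimate of $\theta_u-\theta_w$ computed from the clique alone. A clique has $R_{uw}=2/Q$, $\lambda=Q$ and $\tau<1$. By (4), this estimate has mean squared error $O(1/Q)$.

The total is $O(N\ell+Q/N+1)=O(N\ell)=O(\sqrt{\ell n})$. Projecting onto $\mathbf 1^\perp$ turns these estimates into an estimate of $\theta$ without increasing the error. $\square$
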